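# Misclassification by Thresholding in Difference-in-Differences Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences (DID) studies often call a unit treated when an estimated index exceeds a cutoff. The resulting misclassification is generally differential, and the DID estimand can have the wrong sign. This paper asks what the index itself reveals about the average treatment effect on the treated (ATT). We assume a two-period panel, normal index error independent of the true index, parallel trends given both indices, and bounded conditional second moments. The ATT is then point identified if the treated share is known. When the error variance is also known and the true index has Gaussian tails of known scale, we find the exact minimax exponent as a function of the reliability $\rho$ of the index. If the error may be related to treatment gains, the rate is $n^{-\rho/(1+\rho)+o(1)}$, and trimming the control group attains it. If it is unrelated to them, the rate is $n^{-\alpha(\rho)+o(1)}$, where $\alpha(\rho)$ solves an explicit equation and satisfies $\sqrt\rho/(1+\sqrt\rho)<\alpha(\rho)<1/2$. At $\rho=1/2$ the two exponents are $1/3$ and about $0.432$. No control average with nonnegative index-based weights attains the faster rate.

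**Keywords:** Difference-in-differences, misclassification, measurement error, minimax rate, negative weights.

**JEL subject classification:** C13, C14, C21, C23.

## 1. Introduction

Many DID studies construct their treatment variable. The researcher estimates an exposure index, such as a county's uninsured rate, and labels a unit treated when the estimate exceeds a cutoff (Miller, 2012; Galasso and Luo, 2022). Error in the index then puts some units in the wrong group.

Denteh and Kédagni (2022) list this practice among the main sources of misclassification in DID designs, and they challenge the view that it only attenuates estimates. They show that misclassified treated units enter the DID estimand with a negative weight. Their remedies require either nondifferential misclassification with a known bound on its extent, or several data sources, and both yield bounds.

Thresholding is poorly served by these remedies. Units near the cutoff are misclassified most often, so misclassification is generally differential when effects vary with exposure. A second data source is seldom available. The researcher does, however, hold the recorded index, which the binary label discards.

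In this paper, we ask whether that index determines the ATT, and how precisely. Throughout, the index error is normal and independent of the true index, trends are parallel given both indices, and outcome changes have bounded conditional second moments. Treatment effects may vary with the index in any measurable way. We make three contributions.

First, we settle the sign and identification questions. When the index error is unrelated to treatment gains and the true index has a positive density, the usual DID estimand is protected from sign reversal exactly when at most half of the units are labelled treated. The recorded index point identifies the ATT if the treated share is known. A known cutoff suffices instead if the error is unrelated to gains. Neither identification result needs the error variance or the distribution of the true index.

Second, we study estimation when the treated share and error variance are known and the true index has Gaussian tails of known scale. If the error may be related to gains, the minimax rate is $n^{-\rho/(1+\rho)+o(1)}$, where $\rho$ is the reliability of the index. Keeping only the lowest-index units as controls is optimal.

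Third, in the same setting, we show that trimming is no longer optimal when the error is unrelated to gains. Our main result gives the exact minimax exponent $\alpha(\rho)$, which is strictly larger at every reliability. A control average with index-based weights can attain it only if some weights are negative. Negative weights, which are the source of bias in Denteh and Kédagni (2022), are here needed to remove bias at the best rate.

Our work relates to several literatures. In DID designs, Negi and Negi (2025) obtain point identification from a parametric model of one-sided misreporting with an exclusion restriction, and Augustin, Gutknecht and Liu (2025) study misdated staggered adoption. De Chaisemartin et al. (2024) use units with nearly zero, correctly measured doses as controls. That thresholding turns nondifferential error into differential misclassification is known from Flegal, Keyl and Nieto (1991).

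The closest measurement models come from regression discontinuity designs. In Pei and Shen (2017), treatment depends on a latent index but treatment status is observed. Our identification argument adapts their use of tails and an idea of Schwarz and Van Bellegem (2010). In Eckles et al. (2020), treatment depends on the noisy index and is again observed. We borrow their device of choosing weights on the noisy index for the weights they induce on the latent one.

Normal measurement error typically forces logarithmic rates (Carroll and Hall, 1988; Fan and Truong, 1993). Parallel trends avoids this because it makes the latent regression constant on a half-line. Our trimming rate is a tail-dependent rate of the kind studied by Andrews and Schafgans (1998) and Khan and Tamer (2010). The main result shows that this form of estimation "at infinity" can be beaten by a power of $n$.

The duality between bias-variance bounds and two-point lower bounds is due to Donoho and Liu (1991) and Polyanskiy and Wu (2019), who combine it with complex analysis. Exact exponents from potential problems solved by elliptic functions have a precedent in Gonchar and Rakhmanov (1987), and functional equations like our (B.1) occur in matrix models (Kostov, 2000). To our knowledge, the potential problem solved here and its exponent are new.

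Section 2 sets out the model and the identification results. Section 3 gives the minimax rates, Section 4 evaluates them, and Section 5 concludes. Proofs are in the Appendix.

## 2. Analytical Framework

Consider the two-period model

$$
Y_t=Y_t(1)D^*+Y_t(0)(1-D^*),\qquad D^*=\mathbb 1\{X^*>c\},\qquad X=X^*+U,\qquad D=\mathbb 1\{X>c\}.
$$

The researcher observes $(Y_0,Y_1,X)$. The true index $X^*$ is latent and has density $f$. Potential outcomes are integrable, and there is no anticipation, so $Y_0(1)=Y_0(0)$. Write $\Delta=Y_1-Y_0$ and $p=\mathbb P(D^*=1)\in(0,1)$. The target is

$$
ATT=\mathbb E[Y_1(1)-Y_1(0)\mid D^*=1].
$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density.

**Assumption 1 (Normal index error).** $U\sim N(0,\sigma^2)$ with $\sigma>0$, and $U$ is independent of $X^*$.

**Assumption 2 (Parallel trends and moments).** For constants $\mu$ and $B\ge1$,

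$$
\mathbb E[Y_1(0)-Y_0(0)\mid X^*,X]=\mu,\qquad \mathbb E[\Delta^2\mid X^*,X]\le B^2 .
$$

Assumption 2 implies parallel trends across the four groups defined by $(D^*,D)$, as in Assumption 2 of Denteh and Kédagni (2022). Let $\tau=\mathbb E[Y_1(1)-Y_1(0)\mid X^*,X]$. Then

$$
\mathbb E[\Delta\mid X^*,X]=\mu+\tau D^*,\qquad ATT=\frac{\mathbb E[\Delta]-\mu}{p}. \tag{2.1}
$$

It follows that $|\mu|\le B$ and $|\tau|D^*\le 2B$. Some results use one further restriction.

**Assumption 3 (Nondifferential index error).** $\tau$ is a function $\tau(X^*)$ of the true index alone.

Assumption 3 does not make the misclassification of $D^*$ nondifferential. A treated unit is misclassified with probability $\Phi((c-X^*)/\sigma)$, which is correlated with its effect whenever $\tau$ is strictly monotone above $c$.

### 2.1. The DID Estimand under Threshold Misclassification

Let $q=\mathbb P(D=1)$ and $\theta_{DID}=\mathbb E[\Delta\mid D=1]-\mathbb E[\Delta\mid D=0]$.

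**Proposition 1.** *Under Assumptions 1–3,*

$$
\theta_{DID}=\frac{\mathbb E\big[\tau(X^*)D^*\{\Phi((X^*-c)/\sigma)-q\}\big]}{q(1-q)} .
$$

*If $f>0$, then $\theta_{DID}\ge0$ for every bounded $\tau\ge0$ if and only if $q\le1/2$. If $f=\phi$, $c\ge0$ and $\tau\ge0$, then $0\le\theta_{DID}\le ATT$.*

The attenuation argument used in applied work is thus valid for a normal index, nonnegative effects and a treated minority. With a labelled majority, treated units just above the cutoff receive negative weight.

### 2.2. Identification Using the Recorded Index

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, with $f$ and $\sigma$ unknown. Then $\mu=\lim_{x\to-\infty}\mathbb E[\Delta\mid X\le x]$. The ATT is point identified if (i) $p$ is known, or (ii) $c$ is known and Assumption 3 holds.*

Case (i) covers a treatment that reaches a stated fraction of units, and a program whose total number of participants is published. Proposition 2 relies on a limit in the tail, so its usefulness depends on the attainable precision.

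## 3. Estimating the Treatment Effect Using the Recorded Index

We observe $n$ independent draws of $(Y_0,Y_1,X)$.

**Assumption 4 (Known share and Gaussian tails).** The constants $p$, $\sigma$ and $B$ are known. Moreover, $\underline f\le f\le\bar f$ for known continuous positive functions with $\underline f\le\phi\le\bar f$ and

$$
\log\underline f(x)\sim\log\bar f(x)\sim-x^2/2\qquad\text{as }|x|\to\infty .
$$

The density $f$ may be unknown and need not be smooth. For example, the envelopes $\phi(x)e^{\pm C(1+|x|)}$ with $C$ large admit all mixtures of unit-variance normals with means in a given bounded set. The cutoff may also be unknown. It is at least $\underline c$, defined by $\int_{-\infty}^{\underline c}\bar f=1-p$. We call

$$
\rho=\frac1{1+\sigma^2}
$$

the *reliability*. It equals $\operatorname{Var}(X^*)/\operatorname{Var}(X)$ when $f=\phi$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1, 2 and 4, and let $\mathcal P^{ND}$ be the subclass satisfying Assumption 3. Define the minimax risk over all estimators,

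$$
\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-ATT|,
$$

and define $\mathcal R_n(\mathcal P^{ND})$ likewise.

By (2.1), only the trend $\mu$ is hard to estimate. For a weight function $w$, put

$$
\hat\mu_w=\frac{\sum_i w(X_i)\Delta_i}{\sum_i w(X_i)},\qquad \hat\theta_w=\frac{\bar\Delta-\hat\mu_w}{p},
$$

where $\bar\Delta$ is the sample mean. We clip $\hat\mu_w$ to $[-B,B]$ and set it to zero if its denominator is not positive.

### 3.1. Gain-Dependent Index Error

**Theorem 1.** *Under Assumptions 1, 2 and 4,*

$$
\mathcal R_n(\mathcal P)=n^{-\rho/(1+\rho)+o(1)} .
$$

*The rate is attained by $\hat\theta_w$ with $w(x)=\mathbb 1\{x\le -t_n\}$ and $t_n^2=\frac{2(1-\rho)}{\rho(1+\rho)}\log n$.*

The estimator keeps roughly the lowest $n^{2\rho/(1+\rho)}$ observations as controls.

### 3.2. Nondifferential Index Error

Under Assumption 3, contamination in one part of the control group can be offset by contamination in another. A weight $w$ on the recorded index induces the weight

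$$
Tw(x)=\mathbb E[w(x+U)]
$$

on the true index. The bias of $\hat\mu_w$ is small when $Tw$ is small above the cutoff.

Let $\|w\|_*^2=\int T(w^2)\bar f$. Call $w$ *admissible* if $\|w\|_*<\infty$, $Tw\ge0$ and $\int (Tw)\underline f=1$. Consider the convex criterion

$$
\mathcal B_n(w)=\int_{\underline c}^\infty (Tw)\bar f+n^{-1/2}\|w\|_* .
$$

The exponent is defined in two steps. Let $H$ be the unique positive solution, with $\rho\cosh H>1$, of

$$
2\sum_{k\ge1}\frac1{\rho\cosh kH-1}=\frac1{1-\rho}, \tag{3.1}
$$

and put

$$
\ell(s)=2\sum_{k\ge1}\frac{\cosh ks-1}{\rho\cosh kH-1},\qquad 0\le s<H .
$$

Then $\alpha=\alpha(\rho)$ is the unique root in $(0,1/2)$ of

$$
\ell(\alpha H)=\rho\,\ell\big((1-\alpha)H\big). \tag{3.2}
$$

Both roots exist and are unique by monotonicity. The left side of (3.1) falls from $\infty$ to $0$, and $\ell$ rises from $0$ to $\infty$.

**Theorem 2.** *Under Assumptions 1–4,*

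$$
\mathcal R_n(\mathcal P^{ND})=n^{-\alpha(\rho)+o(1)} .
$$

*For every $n$ and every admissible $w$,*

$$
\sup_{\mathcal P^{ND}}\mathbb E|\hat\theta_w-ATT|\le \frac{9B}{p}\,\mathcal B_n(w). \tag{3.3}
$$

*Any admissible weights that minimize $\mathcal B_n$ within a factor of two attain the minimax rate.*

By Markov's inequality, (3.3) also gives finite-sample confidence intervals that are valid uniformly over $\mathcal P^{ND}$ and shrink at this rate.

If $\ell$ were linear, (3.2) would return the trimming exponent $\rho/(1+\rho)$. The improvement comes from its convexity.

**Corollary 1.** *(i) For every $\rho\in(0,1)$,*

$$
\frac{\rho}{1+\rho}<\frac{\sqrt\rho}{1+\sqrt\rho}<\alpha(\rho)<\frac12 .
$$

*(ii) Consider any estimator $(\bar\Delta-\sum_i\omega_i\Delta_i)/p$ whose weights $\omega_i$ are nonnegative, sum to one, and are functions of $(X_1,\dots,X_n)$. Its worst-case risk over $\mathcal P^{ND}$ is at least $n^{-\rho/(1+\rho)+o(1)}$.*

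Part (ii) covers every trimming or kernel rule based on the index. The optimal estimator puts negative weight on some observations, although the weight it induces on every value of the true index is nonnegative.

## 4. Numerical Illustration

Table 1 reports numerical solutions of (3.1) and (3.2). The proofs do not use them.

**Table 1. Minimax exponents**

| Reliability $\rho$ | $H$ | Gain-dependent error, $\rho/(1+\rho)$ | Nondifferential error, $\alpha(\rho)$ |
|---|---|---|---|
| 0.2 | 3.272 | 0.167 | 0.355 |
| 0.3 | 2.792 | 0.231 | 0.387 |
| 0.5 | 2.103 | 0.333 | 0.432 |
| 0.7 | 1.522 | 0.412 | 0.464 |
| 0.9 | 0.854 | 0.474 | 0.489 |

The gain is largest for poor indices. Under Assumption 3, an index of reliability 0.2 used optimally has a better exponent than an index of reliability 0.5 used by trimming.

## 5. Conclusion

When treatment is defined by thresholding an index with normal error, the index can replace the misclassification bound or second data source that the binary label requires. With a known treated share, known error variance and Gaussian tails, the ATT is estimable at a polynomial rate, and we have found its exact exponent both with and without gain-dependent error.

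The rates are determined only up to factors $n^{o(1)}$, so they do not rank estimators in a given sample. The faster rate uses the exact error variance, and we do not show that it survives estimating that variance. If only the cutoff is known and $f$ is unknown, the treated share must be recovered by deconvolution, and our rates for the ATT do not apply.

## Appendix A. Proofs of the Main Results

Below, $C$ denotes a positive constant that does not depend on $n$ or $w$. The *normal model* has $f=\phi$ and cutoff $c_0=\Phi^{-1}(1-p)$. We write $\mathbb P_0$ and $\mathbb E_0$ for it, and put $\|w\|^2=\mathbb E_0[w(X)^2]$. In this model $X\sim N(0,1/\rho)$.

### A.1. Proof of Proposition 1

By (2.1),

$$
q(1-q)\theta_{DID}=\mathbb E[(D-q)\Delta]=\mathbb E[(D-q)\tau(X^*)D^*].
$$

Conditioning on $X^*$ gives the formula. For $X^*>c$, the factor $\Phi((X^*-c)/\sigma)$ exceeds $1/2$, so all weights are nonnegative if $q\le1/2$. If $q>1/2$, an effect that is positive on $(c,c+\sigma\Phi^{-1}(q))$ and zero elsewhere gives $\theta_{DID}<0$.

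If $f=\phi$ and $c\ge0$, then $q=\Phi(-c\sqrt\rho)\in[p,1/2]$. Bounding $\Phi$ by one gives $0\le\theta_{DID}\le (p/q)ATT\le ATT$. ∎

### A.2. Proof of Proposition 2

Choose $c'<c$ with $\mathbb P(X^*\le c')>0$. Then

$$
\mathbb P(D^*=1\mid X\le x)\le\frac{\Phi((x-c)/\sigma)}{\mathbb P(X^*\le c')\,\Phi((x-c')/\sigma)}\longrightarrow0\qquad\text{as }x\to-\infty .
$$

Since $|\tau|D^*\le2B$, this identifies $\mu$, and (i) follows from (2.1).

For (ii), put $h=\tau f\,\mathbb 1_{(c,\infty)}$. The function $h*\phi_\sigma$ is identified, because it is the density of the signed measure $\mathbb E[(\Delta-\mu)\mathbb 1\{X\in\cdot\}]$. If it vanishes, then $\int h=0$ and $ATT=0$.

Otherwise, suppose that two models give $h*\phi_\sigma=\tilde h*\phi_{\tilde\sigma}$ with $\tilde\sigma<\sigma$. Taking Fourier transforms, $\tilde h=h*\phi_{(\sigma^2-\tilde\sigma^2)^{1/2}}$ almost everywhere. The right side is real analytic and the left side vanishes below $c$. Hence $\tilde h=0$, a contradiction. So $\sigma$ is identified, and deconvolution identifies $f$ and $p$. ∎

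### A.3. Two Statistical Lemmas

**Lemma 1.** *Under Assumption 2, if $m_w=\mathbb E[w(X)]>0$, then*

$$
\mathbb E|\hat\theta_w-ATT|\le\frac{2\,|\mathbb E[w(X)\tau D^*]|+9B\sqrt{\mathbb E[w(X)^2]/n}}{p\,m_w}.
$$

*Proof.* Let $\hat m$ and $\hat S$ be the sample means of $w(X_i)$ and $w(X_i)(\Delta_i-\mu)$. If $\hat m\ge m_w/2$, then $|\hat\mu_w-\mu|\le2|\hat S|/m_w$. Otherwise $|\hat\mu_w-\mu|\le2B\le4B|\hat m-m_w|/m_w$.

With $v=\sqrt{\mathbb E[w(X)^2]/n}$, we have

$$
\mathbb E|\hat S|\le|\mathbb E[w(X)\tau D^*]|+2Bv,\qquad \mathbb E|\hat m-m_w|\le v,\qquad \mathbb E|\bar\Delta-\mathbb E\Delta|\le \frac B{\sqrt n}\le \frac{Bv}{m_w}.
$$

Adding these bounds proves the claim. ∎

**Lemma 2.** *Let $0<\delta\le1$, and let $g(X^*,X)$ satisfy $|g|\le1$ and $\|\mathbb E_0[gD^*\mid X]-\delta\|\le2n^{-1/2}$. Then $\mathcal R_n(\mathcal P)\ge C^{-1}(\delta-2n^{-1/2})$. If $g$ depends only on $X^*$, the same bound holds for $\mathcal P^{ND}$.*

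*Proof.* Use the normal model with $Y_0=0$ and binary potential outcomes. All probabilities are conditional on $(X^*,X)$.

In the first model, $Y_1(1)=Y_1(0)$ equals one with probability $1/2+\delta/4$, so $ATT=0$. In the second, $Y_1(0)$ and $Y_1(1)$ equal one with probabilities $1/2$ and $1/2+g/4$. There $ATT=\mathbb E_0[gD^*]/(4p)\ge(\delta-2n^{-1/2})/(4p)$.

The law of $X$ is the same in both models. The $\chi^2$ divergence of the second observed law from the first is at most $(n^{-1/2}/2)^2/(3/16)=4/(3n)$. The Kullback–Leibler divergence between the samples is therefore at most $4/3$. Every test between them then has maximal error probability at least $e^{-4/3}/4$ (Tsybakov, 2009, Theorem 2.2), which gives the bound. ∎

### A.4. Proof of Theorem 1

*Upper bound.* Assumption 4 implies, for every $\eta\in(0,1)$,

$$
C_\eta^{-1}e^{-(1+\eta)x^2/2}\le\underline f(x)\le\bar f(x)\le C_\eta e^{-(1-\eta)x^2/2}. \tag{A.1}
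$$

For $w=\mathbb 1\{x\le-t_n\}$ we therefore have, uniformly over $\mathcal P$,

$$
m_w=\mathbb E[w^2]\ge e^{-\rho t_n^2/2+o(t_n^2)},\qquad |\mathbb E[w\tau D^*]|\le2B\,\Phi\Big(-\frac{t_n+\underline c}{\sigma}\Big)=e^{-t_n^2/(2\sigma^2)+o(t_n^2)} .
$$

Since $\sigma^{-2}-\rho=\rho^2/(1-\rho)$, both terms in Lemma 1 are at most $n^{-\rho/(1+\rho)+o(1)}$.

*Lower bound.* The function

$$
\beta(x)=\mathbb P_0(D^*=1\mid X=x)=\Phi\Big(\frac{\rho x-c_0}{\sqrt{1-\rho}}\Big)
$$

is increasing. Define $s_n$ and $\delta_n$ by

$$
\delta_n=\beta(-s_n),\qquad \delta_n^2\,\mathbb P_0(X\le-s_n)=1/n . \tag{A.2}
$$

Normal tail estimates give $\{\rho^2/(1-\rho)+\rho/2\}s_n^2\sim\log n$, and hence $\delta_n=n^{-\rho/(1+\rho)+o(1)}$.

Take $g=\min\{1,\delta_n/\beta(X)\}$. Then $\mathbb E_0[gD^*\mid X]=\min\{\beta(X),\delta_n\}$, whose distance from $\delta_n$ is at most $n^{-1/2}$ by (A.2). Apply Lemma 2. ∎

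### A.5. Three Analytic Lemmas

For $z=x+iy$, put

$$
Q(z)=ax^2+by^2,\qquad a=\frac{\rho}{2(1+\rho)},\qquad b=\frac{\rho}{2(1-\rho)}=\frac1{2\sigma^2}.
$$

Lemma 3 shows that $e^{Q}$ is, up to a small slack, the exact growth allowed for induced weights.

**Lemma 3.** *(i) If $\|w\|<\infty$, then $Tw$ extends to an entire function with $|Tw(z)|\le C\|w\|e^{Q(z)}$.*

*(ii) Let $u$ be entire and real on $\mathbb R$, with $|u|\le Me^{(1-\eta)Q}$ for some $\eta\in(0,1)$. Then $u=Tw$ for a real $w$ with $\|w\|_*\le C_\eta M$.*

*Proof.* (i) Write $Tw(z)=\int w(s)\phi_\sigma(s-z)\,ds$. Apply the Cauchy–Schwarz inequality and the Gaussian integral

$$
\int\frac{|\phi_\sigma(s-z)|^2}{\phi_{1/\sqrt\rho}(s)}\,ds=(1-\rho^2)^{-1/2}e^{2Q(z)} .
$$

(ii) Put $w(s)=\mathbb E[u(s+iU)]$, which is real by symmetry. Let $U'$ be an independent copy of $U$. The law of $U'+iU$ is rotation invariant, so the mean value property gives $Tw(x)=\mathbb E[u(x+U'+iU)]=u(x)$. The expectation converges absolutely because $Q(z)\le b|z|^2$.

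By Cauchy's theorem, for every real $x$,

$$
w(s)=\frac1{\sqrt{2\pi}\,\sigma}\int u(x+iy)\,e^{b(x+iy-s)^2}dy,\qquad\text{so}\qquad |w(s)|\le C_\eta M e^{(1-\eta)ax^2+b(x-s)^2}.
$$

Choose $x=bs/(a+b)$. Since $ab/(a+b)=\rho/4$, we get $w(s)^2\le C_\eta^2M^2e^{(\rho/2-\eta')s^2}$ for some $\eta'>0$. Finally, $\|w\|_*^2=\int w^2\,(\bar f*\phi_\sigma)$, and $\log(\bar f*\phi_\sigma)(s)\sim-\rho s^2/2$ by (A.1). ∎

**Lemma 4.** *Let $A,L\ge1$, and let $g$ be entire and real on $\mathbb R$ with $|g(z)|\le e^{A(L+|z|^2)}$. For every interval $\mathcal I\subset[-A\sqrt L,A\sqrt L]$ of length one,*

$$
\max_{\mathcal I}|g|\le C_AL^2\Big(1+\int_{\mathcal I}|g|\Big).
$$

*Proof.* Apply Cauchy's estimates on $|z|=2A\sqrt L$. They show that the Taylor polynomial $g_N$ of degree $N=\lceil(A+4A^3)L/\log2\rceil$ is within one of $g$ on $\mathcal I$.

The Markov brothers' inequality gives $\max_{\mathcal I}|g_N'|\le2N^2\max_{\mathcal I}|g_N|$. So $|g_N|$ is at least half its maximum on a subinterval of length $1/(4N^2)$, and $\max_{\mathcal I}|g_N|\le8N^2\int_{\mathcal I}|g_N|$. ∎

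The next lemma is the core of the argument. It is proved in Appendix B.

**Lemma 5.** *There are numbers $\kappa>0$ and $x_0<0<x_1$, a bounded open set $\Omega\supset[0,x_1]$, and a continuous subharmonic function $V$ on $\mathbb C$ with $V(\bar z)=V(z)$, such that:*

*(a) $V\le\kappa+Q$, with equality outside $\Omega$;*

*(b) $V(x)\le x^2/2$ for $x\ge0$, with equality on $[0,x_1]$;*

*(c) $V$ is harmonic on $\Omega\setminus[0,x_1]$;*

*(d) $\max_{x\le0}\{V(x)-x^2/2\}=V(x_0)-x_0^2/2=2\alpha\kappa$.*

In A.6 and A.7, set $L=(\log n)/(2\kappa)$, so that

$$
e^{\kappa L}=\sqrt n,\qquad e^{2\alpha\kappa L}=n^{\alpha}.
$$

Also fix $R$ with $(1/2-a)R^2>\kappa$.

### A.6. Proof of Theorem 2: Lower Bound

We first show that, for all large $n$ and all $w$ with $\|w\|<\infty$,

$$
|\mathbb E_0[w(X)]|\le n^{\alpha}e^{C\sqrt{\log n}}\Big\{\int_{c_0}^\infty|Tw|\phi+n^{-1/2}\|w\|\Big\}. \tag{A.3}
$$

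Scale $w$ so that the term in braces equals one, and put $u=Tw$. Lemma 3(i) gives

$$
|u(z)|\le Ce^{\kappa L+Q(z)}. \tag{A.4}
$$

Apply Lemma 4 to $u\phi$ on unit intervals to the right of $c_0$. This gives

$$
\log|u(c_0+\sqrt Lx)|\le Lx^2/2+O(\sqrt L),\qquad x\in[0,x_1].
$$

By (a), (b) and (A.4), the inequality

$$
\log|u(c_0+\sqrt Lz)|\le LV(z)+O(\sqrt L) \tag{A.5}
$$

therefore holds on $[0,x_1]$ and on every fixed bounded subset of $\mathbb C\setminus\Omega$. Its left side is subharmonic in $z$. By (c) and the maximum principle, (A.5) also holds in $\Omega$.

By (d), it follows that $|u|\phi\le e^{2\alpha\kappa L+O(\sqrt L)}$ on $[c_0-R\sqrt L,c_0]$. The integral of $|u|\phi$ to the left of this interval is $o(1)$ by (A.4) and the choice of $R$. The integral to its right is at most one. Since $\mathbb E_0[w(X)]=\int u\phi$, this proves (A.3).

Now consider the convex set

$$
\mathcal K=\big\{\mathbb E_0[g(X^*)D^*\mid X]+v(X):\ |g|\le1,\ \|v\|\le n^{-1/2}\big\}
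$$

in the Hilbert space with norm $\|\cdot\|$. Its support function at $w$ is the term in braces in (A.3). By the separation theorem, the constant function $\delta=n^{-\alpha}e^{-C\sqrt{\log n}}$ lies in the closure of $\mathcal K$.

Hence some $g(X^*)$ satisfies the hypothesis of Lemma 2. Since $\alpha<1/2$, we obtain $\mathcal R_n(\mathcal P^{ND})\ge n^{-\alpha+o(1)}$. ∎

### A.7. Proof of Theorem 2: Upper Bound

For admissible $w$ and any model in $\mathcal P^{ND}$,

$$
m_w=\int(Tw)f\ge1,\qquad \mathbb E[w^2]\le\|w\|_*^2,\qquad |\mathbb E[w\tau D^*]|=\Big|\int_c^\infty(Tw)\tau f\Big|\le2B\int_{\underline c}^\infty(Tw)\bar f .
$$

Lemma 1 gives (3.3). It remains to show that $\inf_w\mathcal B_n(w)\le n^{-\alpha+o(1)}$.

Fix $\eta\in(0,1)$ small enough that $m_\eta=(1-\eta)V(x_0)-x_0^2/2>0$. Put

$$
\psi(z)=(1-\eta)L\,V\Big(\frac{z-\underline c}{\sqrt L}\Big),\qquad \psi^*(z)=\max_{|z'-z|\le1}\psi(z'),\qquad z_0=\underline c+\sqrt Lx_0 .
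$$

Since $V$ is continuous, $\psi$ varies by $o(L)$ over unit discs, uniformly on $|z|=O(\sqrt L)$.

*Construction of the induced weight.* We use Theorem 4.4.2 of Hörmander (1990) in one variable. It states that if $\varphi$ is subharmonic on $\mathbb C$ and $\int|\gamma|^2e^{-\varphi}<\infty$, then $\partial v/\partial\bar z=\gamma$ has a solution with

$$
\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-\varphi},
$$

where the integrals are with respect to area.

Let $\chi$ be a translate of a fixed smooth function, equal to one on $|z-z_0|\le1/2$ and to zero on $|z-z_0|\ge1$. Apply the theorem with $\gamma=\partial\chi/\partial\bar z$ and $\varphi=\psi+2\log|z-z_0|$.

The function $F=\chi-v$ is entire. Near $z_0$, $v$ is holomorphic and $|v|^2|z-z_0|^{-2}$ is integrable, so $F(z_0)=1$. Using $|z-z_0|^2\le(1+z_0^2)(1+|z|^2)$, we get

$$
\int|F|^2e^{-\psi}(1+|z|^2)^{-3}\le e^{-\psi(z_0)+o(L)} .
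$$

Define $u(z)=e^{\psi(z_0)}F(z)\overline{F(\bar z)}$. This function is entire and nonnegative on $\mathbb R$, and $u(z_0)=e^{\psi(z_0)}$. The sub-mean value inequality for $|F|^2$ on unit discs gives, uniformly in $z$,

$$
|u(z)|\le(1+|z|^2)^3e^{\psi^*(z)+o(L)} . \tag{A.6}
$$

*Variance term.* By (a), $\psi^*(z)\le(1-\eta)\{\kappa L+Q(z)\}+C(1+|z|)$. So for large $n$,

$$
|u(z)|\le e^{\kappa L+(1-\eta/2)Q(z)}. \tag{A.7}
$$

By Lemma 3(ii), $u=Tw$ with $n^{-1/2}\|w\|_*\le C_\eta$.

*Bias term.* On $|x|=O(\sqrt L)$, both $\log\bar f(x)$ and $\log\underline f(x)$ equal $-x^2/2+o(L)$ uniformly. By (b) and (A.6), $u\bar f\le e^{o(L)}$ on $[\underline c,\underline c+R\sqrt L]$. The integral of $u\bar f$ beyond that interval is $o(1)$ by (A.1), (A.7) and the choice of $R$. Hence $\int_{\underline c}^\infty u\bar f\le e^{o(L)}$.

*Normalization.* We have $u(z_0)\phi(z_0)=e^{m_\eta L+O(\sqrt L)}$. Apply Lemma 4 to $u\phi$ on $[z_0-1,z_0]$. Since $u\ge0$ on $\mathbb R$, this gives $\int u\underline f\ge e^{m_\eta L-o(L)}$.

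Dividing $w$ by $\int u\underline f$ yields an admissible weight with $\mathcal B_n\le e^{-m_\eta L+o(L)}$. By (d), $m_\eta\to2\alpha\kappa$ as $\eta\to0$, which completes the proof. ∎

### A.8. Proof of Corollary 1

(i) The ratio $\ell(s)/s^2$ is strictly increasing, and $\alpha<1/2$. Equation (3.2) therefore gives $\rho<\alpha^2/(1-\alpha)^2$, which is the middle inequality. The other two are immediate.

(ii) Use the normal model with $Y_0=0$ and $Y_1(d)=(d+\nu)/2$, where $\nu$ is an independent random sign. Then $\mu=0$. Put $\hat\mu=\sum_i\omega_i\Delta_i$, and let $|\omega|$ be the Euclidean norm of the weights. Jensen's inequality gives the first bound below. Symmetry of the signs and Khintchine's inequality give the second:

$$
\mathbb E|\hat\mu|\ge\tfrac12\,\mathbb E\sum_i\omega_i\beta(X_i),\qquad \mathbb E|\hat\mu|\ge C^{-1}\,\mathbb E|\omega| .
$$

With $s_n$ and $\delta_n$ from (A.2), the number $N_n$ of observations below $-s_n$ has mean $\delta_n^{-2}$. So $N_n\le2\delta_n^{-2}$ with probability at least $1/2$. On that event,

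$$
\sum_i\omega_i\beta(X_i)\ge\delta_n\big(1-\sqrt{N_n}\,|\omega|\big)\ge\delta_n-\sqrt2\,|\omega| .
$$

Hence $\mathbb E|\hat\mu|\ge C^{-1}\delta_n$. The error of $\bar\Delta$ is $O(n^{-1/2})=o(\delta_n)$, and the claim follows. ∎

## Appendix B. Construction of the Potential

We prove Lemma 5 by constructing a conformal map from a cylinder onto $\Omega\setminus[0,x_1]$. Throughout, $\zeta=\xi+is$.

### B.1. Two Periodic Functions

For $k\in\mathbb Z$, put $d_k=1/(\rho\cosh kH-1)$. Equation (3.1) says that $\sum_{k\in\mathbb Z}d_k=0$. For $|s|<H$, define

$$
Z(\zeta)=-\sum_{k\in\mathbb Z}d_ke^{ik\zeta}=2\sum_{k\ge1}d_k(1-\cos k\zeta),
$$

$$
J(\zeta)=\cot\frac\zeta2+2\sum_{k\ge1}j_k\sin k\zeta,\qquad j_k=d_k(1-\rho e^{-kH}).
$$

Both functions are $2\pi$-periodic and real on $\mathbb R$. The function $Z$ is even and $J$ is odd.

For $0<s<H$,

$$
Z(\zeta)-\rho Z(\zeta-iH)=\sum_{k\in\mathbb Z}d_k(\rho e^{kH}-1)e^{ik\zeta}.
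$$

For $k\ge1$, the coefficients at $0$, $k$ and $-k$ are $1$, $2+j_k$ and $-j_k$. Since $1+2\sum_{k\ge1}e^{ik\zeta}=i\cot(\zeta/2)$, the sum equals $iJ(\zeta)$. Together with parity, this gives

$$
\rho Z(\zeta\pm iH)=Z(\zeta)\pm iJ(\zeta). \tag{B.1}
$$

These identities continue $Z$ meromorphically to $|s|<2H$. Its only poles, modulo $2\pi$, are simple poles at $\pm iH$.

We claim that the Wronskian $K=JZ'-ZJ'$ is a positive constant. It is holomorphic in $|s|<H$, because the double zero of $Z$ at the origin cancels the pole of $J$. Its value there is $K(0)=6\sum_{k\ge1}k^2d_k>0$. For $-H<s<0$, (B.1) gives

$$
\begin{pmatrix}Z\\J\end{pmatrix}(\zeta+iH)=\frac1\rho\begin{pmatrix}1&i\\-i(1-\rho^2)&1\end{pmatrix}\begin{pmatrix}Z\\J\end{pmatrix}(\zeta).
$$

This linear map has determinant one, so $K(\zeta+iH)=K(\zeta)$. Thus $K$ extends to an entire doubly periodic function and is constant.

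### B.2. The Map $Z$ Is Conformal

We first show that $Z'(\xi)\ge0$ on $[0,\pi]$. Put $d(x)=\cosh x-1/\rho$. Where $x>0$ and $d>0$, we have $d<\cosh x-1$, and so

$$
d^3\,(x/d)''=2x\sinh^2x-d\,(2\sinh x+x\cosh x)\ge(\cosh x-1)(x\cosh x+2x-2\sinh x)>0 .
$$

The last factor is positive because its Taylor coefficients are nonnegative. Hence $\gamma_k=kd_k$, $k\ge1$, is a convex and exponentially decaying sequence. Two summations by parts, following Fejér, give

$$
Z'(\xi)=2\sum_{k\ge1}\gamma_k\sin k\xi=\sum_{k\ge1}(\gamma_k-2\gamma_{k+1}+\gamma_{k+2})\frac{(k+1)\sin\xi-\sin(k+1)\xi}{2\sin^2(\xi/2)}\ge0 .
$$

Next consider the harmonic function $\operatorname{Re}Z'$ on the rectangle $\Pi=\{0<\xi<\pi,\ 0<s<H\}$. It vanishes on the vertical sides and is nonnegative on the bottom. On the top it equals $Z'(\xi)/\rho\ge0$, by (B.1).

Near the corner $iH$, the function $Z'$ equals $-2i\rho^{-1}(\zeta-iH)^{-2}$ plus a holomorphic remainder. The first term has positive real part in $\Pi$. The remainder is purely imaginary on the imaginary axis, so its real part tends to zero at the corner. The minimum principle now gives

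$$
\operatorname{Re}Z'>0\quad\text{in }\Pi .
$$

Write $I(\xi,s)=\operatorname{Im}Z(\xi+is)$. The inequality has three consequences.

1. $Z$ is injective on $\Pi$, as integration of $Z'$ along segments shows (the Noshiro–Warschawski criterion).
2. For $0<\xi<\pi$, $I(\xi,s)$ increases strictly in $s$ from $I(\xi,0)=0$, because $\partial_sI=\operatorname{Re}Z'$. In particular, $J(\xi)=\rho I(\xi,H)>0$.
3. The real function $r(s)=Z(\pi+is)$ satisfies $r'(s)=-\partial_\xi I(\pi,s)\ge0$. Being analytic and nonconstant, it increases strictly on $[0,H]$.

Moreover, $Z(is)=-\ell(s)$, and $Z$ increases on $[0,\pi]$ from $0$ to $x_1:=Z(\pi)$. Since $Z(-\bar\zeta)=\overline{Z(\zeta)}$, the mirror image of $\Pi$ is mapped injectively into the lower half-plane. Therefore $Z$ is injective on the cylinder $\{0<s<H\}$ modulo $2\pi$, and it omits $[0,x_1]$ there.

The image $\Gamma$ of the circle $s=H/2$ is an analytic Jordan curve, symmetric about the real axis. It meets that axis only at $-\ell(H/2)<0$ and at $r(H/2)>x_1$. Let $\Omega$ be its interior, which contains $[0,x_1]$.

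The circle $s=0$ is mapped back and forth along $[0,x_1]$. By the argument principle, $Z$ maps the cylinder $\{0<s<H/2\}$ conformally onto $\Omega\setminus[0,x_1]$.

### B.3. Definition of $V$

Put

$$
G(\zeta)=Z(\zeta)-\frac{iJ(\zeta)}{1-\rho^2}=\frac{\rho Z(\zeta-iH)-\rho^2Z(\zeta)}{1-\rho^2},\qquad \kappa=\frac{KH}{4(1-\rho^2)},
$$

and $W=\tfrac12ZG-2i\kappa\zeta/H$. The function $W$ is holomorphic in $|s|<H$, and its real part is $2\pi$-periodic. The identity $K=JZ'-ZJ'$ gives $W'=GZ'$. Define

$$
V(Z(\zeta))=\operatorname{Re}W(\zeta)=\tfrac12\operatorname{Re}(ZG)+\frac{2\kappa s}{H},\qquad 0\le s\le H/2, \tag{B.2}
$$

and set $V=\kappa+Q$ outside $\Omega$.

At $s=0$, (B.2) gives $V(x)=x^2/2$ from both sides of $[0,x_1]$. On $\Omega\setminus[0,x_1]$, the function $V$ is harmonic with $V_x-iV_y=G$. This proves (c). The symmetries of $Z$ and $J$ give $V(\bar z)=V(z)$.

A direct calculation gives

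$$
Q_x-iQ_y=\frac{\rho\bar z-\rho^2z}{1-\rho^2}.
$$

On $s=H/2$ we have $Z(\zeta-iH)=\overline{Z(\zeta)}$, so the gradients of $V$ and $Q$ agree on $\Gamma$. Euler's identity for the quadratic form $Q$ then gives $\tfrac12\operatorname{Re}(ZG)=Q$ there. So (B.2) equals $\kappa+Q$ on $\Gamma$. Hence $V$ is continuous on $\mathbb C$ and continuously differentiable across $\Gamma$.

### B.4. Verification of the Remaining Properties

*Subharmonicity.* The function $V$ is harmonic in $\Omega\setminus[0,x_1]$, has positive Laplacian outside $\overline\Omega$, and is $C^1$ across $\Gamma$. It is therefore subharmonic off $[0,x_1]$.

The function $V-\operatorname{Re}(z^2/2)$ vanishes on $[0,x_1]$ and is even in $y$. Its $y$-derivative is $\operatorname{Re}J/(1-\rho^2)$, which is positive just above $(0,x_1)$ by consequence 2. So it is nonnegative near each point of $(0,x_1)$ and satisfies the sub-mean value inequality there. The two endpoints are removable because $V$ is continuous.

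*Property (a).* At $z=Z(\xi+is)$ with $0<\xi<\pi$ and $0<s<H/2$,

$$
\partial_y(Q-V)=\frac{\rho}{1-\rho^2}\{I(\xi,s)-I(\xi,H-s)\}<0 .
$$

From any point of the upper half of $\Omega$, move upward until first reaching $\Gamma$. The function $\kappa+Q-V$ decreases along the way and ends at zero, so it is nonnegative. Symmetry and continuity give (a).

*Property (b).* At $x=r(s)$ with $0<s<H/2$,

$$
(1-\rho^2)\{V'(x)-x\}=\rho\,r(H-s)-r(s).
$$

The right side decreases strictly in $s$. By (B.1), it equals $-iJ(\pi)=0$ at $s=0$, so it is negative. For real $x$ outside $\Omega$, we have $V'(x)-x=(2a-1)x$, which is negative for $x>0$. Thus $V(x)-x^2/2$ decreases from zero on $[x_1,\infty)$.

*Property (d).* At $x=-\ell(s)$ with $0<s<H/2$,

$$
(1-\rho^2)\{V'(x)-x\}=\ell(s)-\rho\,\ell(H-s).
$$

By (3.2), the right side is negative for $s<\alpha H$ and positive for $s>\alpha H$. For negative $x$ outside $\Omega$, the derivative $(2a-1)x$ is also positive. Hence $V(x)-x^2/2$ attains its maximum over $x\le0$ at $x_0=-\ell(\alpha H)$.

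At that point $G=Z=x_0$ and $s=\alpha H$, so (B.2) gives

$$
V(x_0)-\frac{x_0^2}2=2\alpha\kappa .
$$

This completes the proof of Lemma 5. ∎
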